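\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\def\CA{{\mathcal A}}
\def\CC{{\mathcal C}}
\def\CF{{\mathcal F}}
\def\CG{{\mathcal G}}
\def\CH{{\mathcal H}}
\def\CV{{\mathcal V}}

\begin{document}

\title{Routing for Federated Learning over Dynamic Satellite Networks: A Short Proof of the Tractability Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In-orbit federated learning (FL) moves models between servers and clients over a capacitated network that changes with time. Zhao, Yuan, Deng, Cao, and Dong recently classified twenty variants of the resulting routing problem as polynomial-time solvable or NP-hard. This paper gives a simpler proof of their entire classification, including its extensions to separate servers, to more than two models, and to multicast of equally sized models. Reversing time turns model collection into model distribution, so only one phase has to be analyzed. The ten hard variants then follow from one three-layer network for 3SAT, used with or without direct arcs from the server. The key step is a cut count in this network, which replaces the two separate reductions previously needed for splittable flow. The ten tractable variants follow from one minimum-cost flow problem, one linear program, and one graph search.
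\end{abstract}

\section{Introduction}
\label{sec:introduction}

Federated learning (FL) trains a model on data that stay with the clients~\cite{McMahan}. Every round begins with \emph{downloading}, in which a server distributes the global model, and ends with \emph{uploading}, in which it collects the local models. When capacity is short, client selection (CS) decides whose models are collected. If the clients are satellites~\cite{Aouedi}, both phases rely on relaying over links that come and go, and the routes have to be optimized.

Zhao \emph{et al.}~\cite{Zhao} formulated this task on a time-varying graph (TVG). By varying the phase, the routing scheme, the objective, and the number of models, they obtained twenty problems. Their main result is the classification of these problems into ten tractable and ten NP-hard ones. Their proof, the only one that we know of, proceeds variant by variant. Its hardness part starts from four problems: 3SAT (with two different networks), MAX-3SAT, vertex cover, and two edge-disjoint paths in directed graphs~\cite{FHW}.

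Several variants have classical relatives. Single-source unsplittable flow with equal demands reduces to integer flow~\cite{Kleinberg}, and earliest arrival in a dynamic network is a search problem~\cite{BFJ}. Multicast of two models is related to packing two arc-disjoint Steiner arborescences, which is NP-hard even for a common root~\cite{CS}. Sun and Yeo~\cite[Theorem~3.7]{SY} use a three-layer incidence network for a similar packing problem. CS with splittable flow is a special case of all-or-nothing multicommodity flow~\cite{CKS,Chaturvedi}, but hardness of that general problem does not settle the case of one sink and equal demands. These connections concern individual variants, and they leave the following question.

\emph{\textbf{Question:} Does the whole classification follow from a few short arguments that the variants share?}

We show that it does. Table~\ref{tab:comp} compares the two proofs. The simplification has three sources.

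\begin{itemize}
\item One network gives every hardness result. We take the network that~\cite{Zhao} uses for two unsplittable models and make its capacities uniform.
\begin{itemize}
\item After direct arcs are added and the relays are made clients, a cut count proves hardness for one splittable model. This is the main new step, and it replaces the two longest reductions of~\cite{Zhao}.
\item Uniform capacities cover multicast of equally sized models, so the disjoint-paths theorem is not needed.
\end{itemize}
\item Uploading is downloading with deadlines in the time-reversed TVG. Its eight variants therefore need no algorithm or reduction of their own.
\item One flow network handles every objective for one unsplittable model, and one search tree handles both objectives for multicast of one model.
\end{itemize}

\begin{table}[!t]
\centering
\caption{Ingredients of the two proofs. The variant names are defined in Section~\ref{sec:preliminary}.}
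\label{tab:comp}
\footnotesize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|ll}
\toprule
\textbf{Variants} & \textbf{Proof in \cite{Zhao}} & \textbf{This paper}\\
\midrule
1-SF-WS & First 3SAT network & Lemma~\ref{lem:split}\\
1-SF-CS & Vertex cover network & Lemma~\ref{lem:split}\\
2-UF-MM/NCS, mul-2 & Second 3SAT network & Lemma~\ref{lem:two}\\
2-UF-CS & Same, via MAX-3SAT & Lemma~\ref{lem:two}\\
mul-2, equal sizes & Two disjoint paths & Lemma~\ref{lem:two}\\
\midrule
1-UF & Four flow networks & One flow network\\
SF-MM, SF-NCS & One LP per phase & One LP\\
mul-1-WS & Min-cost arborescence & Graph search\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Some ideas are borrowed. The auxiliary sinks in Theorem~\ref{theo:uf}, the argument of Lemma~\ref{lem:two}, and the attachment of a separate server come from~\cite{Zhao}. That paper also uses graph search for min-max multicast, and it reverses the arcs of one of its networks. Time reversal itself is a standard device for temporal graphs. Forcing a truth assignment by a budget of one element per variable, as in Lemma~\ref{lem:split}, is familiar from the textbook reduction of 3SAT to vertex cover~\cite{GJ}. $\Box$
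\end{remark}

\section{Preliminaries}
\label{sec:preliminary}

\subsection{Time-Varying Graphs and Routing Schemes}

We use the setting of~\cite{Zhao}. A TVG $\CG=(\CV,\CA)$ with $K$ snapshots has a node $i\S k$ for each satellite $i$ and each $k\in\{1,\dots,K\}$. If $K=1$, we just write $i$. An arc $(u,v)$ inside a snapshot has capacity $p_{uv}\ge0$, which may differ from $p_{vu}$. The remaining arcs are the \emph{cache arcs} $(i\S k,i\S(k+1))$. The graph is given explicitly, and all input numbers are rational.

There are $R$ models. Model $r$ has size $q_r>0$, server $s_r$, and client set $\CC_r$. Servers may coincide and client sets may overlap. We put $\CC=\bigcup_r\CC_r$ and drop the index $r$ if $R=1$. A \emph{request} is a pair $(r,c)$ with $c\in\CC_r$. Cache arcs have capacity $\sum_r q_r|\CC_r|$, so they never restrict a routing.

In unicast, each request $(r,c)$ is served by its own $q_r$ units of flow. These follow one path for \emph{unsplittable flow} (UF), and any number of paths for \emph{splittable flow} (SF). In \emph{multicast}, which applies only to downloading, model $r$ is sent along one arborescence rooted at $s_r\S1$ and puts load $q_r$ on each of its arcs. Under every scheme, the total load of an arc may not exceed its capacity.

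\subsection{Objective Functions}

A solution for downloading chooses a completion snapshot $k_c$ for each client, and delivers each request $(r,c)$ from $s_r\S1$ to $c\S k_c$. Data that reach $c$ earlier wait on its cache arcs. The \emph{weighted-sum} (WS) objective minimizes $\sum_{c\in\CC}w_ck_c$ for given weights $w_c\ge0$. The \emph{min-max} (MM) objective minimizes $\max_{c\in\CC}k_c$.

In uploading, client $c$ is ready in a given snapshot $\kappa_c$, and request $(r,c)$ is routed from $c\S\kappa_c$ to $s_r\S K$. With \emph{no client selection} (NCS), the question is whether all requests can be served. With CS, each client has a utility $u_c\ge0$, and we seek a client set of maximum total utility whose requests can be served together.

As in~\cite{Zhao}, a unicast variant is named by the number of models, the flow type, and the objective, as in 2-UF-WS. Multicast variants are written mul-$R$-WS and mul-$R$-MM.

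\subsection{Problem Tractability}
\label{sec:tract}

The following theorem collects the results of~\cite{Zhao}; see also Table~\ref{tab:main}. The cases $R=1$ and $R=2$ are the twenty variants tabulated there.

\begin{theorem}[Classification~\cite{Zhao}]
\label{theo:main}
Fix the number $R\ge1$ of models. The following hold both for a common server and for separate servers.
\begin{itemize}
\item[(a)] With UF or multicast, every variant is polynomial-time solvable if $R=1$, and NP-hard if $R\ge2$. For multicast, hardness holds even if all models have the same size.
\item[(b)] With SF, the MM and NCS variants are polynomial-time solvable, and the WS and CS variants are NP-hard.
\end{itemize}
The decision versions of the hard variants are NP-complete.
\end{theorem}

\begin{table}[!t]
\centering
\caption{The classification. (P = polynomial time.)}
\label{tab:main}
\footnotesize
\setlength{\tabcolsep}{3.5pt}
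\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lc|cc|cc}
\toprule
 & & \multicolumn{2}{c|}{\textbf{Downloading}} & \multicolumn{2}{c}{\textbf{Uploading}}\\
\textbf{Scheme} & $R$ & \textbf{WS} & \textbf{MM} & \textbf{NCS} & \textbf{CS}\\
\midrule
UF & $1$ & P & P & P & P\\
UF & $\ge2$ & NP-hard & NP-hard & NP-complete & NP-hard\\
Multicast & $1$ & P & P & -- & --\\
Multicast & $\ge2$ & NP-hard & NP-hard & -- & --\\
SF & $\ge1$ & NP-hard & P & P & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:down} and~\ref{sec:up} prove the theorem. Apart from graph search and the NP-completeness of 3SAT, they use only the following textbook facts.
\begin{itemize}
\item For integer capacities, supplies, and demands, one can find in polynomial time a minimum-cost flow that is integer, or detect infeasibility~\cite[Chapters~9--10]{AMO}.
\item A flow can be decomposed in polynomial time into flows on cycles and on paths from supply nodes to demand nodes. These are integer if the flow is~\cite[Section~3.5]{AMO}.
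\item A linear program (LP) with rational data can be solved in polynomial time~\cite{Khachiyan}.
\end{itemize}

\textbf{[3SAT Problem]} A formula $\varphi$ has variables $x_1,\dots,x_m$ and clauses $e_1,\dots,e_n$, each a set of three literals. Deciding whether $\varphi$ is satisfiable is NP-complete~\cite{GJ}. We call $P_\ell=\{x_\ell,\bar x_\ell\}$ a \emph{pair}. If some set of literals meets every clause and contains no pair, then $\varphi$ is satisfiable, since all these literals can be made true.

\section{Global Model Distribution: Unicast and Multicast}
\label{sec:down}

\subsection{Tractable Problem Variants}

Each routing scheme needs one algorithm. We state the two unicast algorithms in a form that will also cover uploading.

\begin{theorem}
\label{theo:uf}
Consider one model with UF, and let each client have a list of admissible end nodes in $\CG$, each with a price. In polynomial time, one can route the model from $s\S1$ to one admissible end node per client at minimum total price, or detect that no such routing exists. In particular, 1-UF-WS and 1-UF-MM are polynomial-time solvable.
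\end{theorem}
\begin{proof}
Arc $(u,v)$ has room for $\lfloor p_{uv}/q\rfloor$ paths. Give it this capacity and cost zero, and give $s\S1$ supply $|\CC|$. For each client $c$, add a sink $a_c$ of demand one. Join each admissible end node of $c$ to $a_c$ by an arc of capacity one whose cost is the price. A routing gives an integer flow whose cost is its total price. Conversely, an integer flow decomposes into one unit path to each $a_c$ and cycles of cost zero. Dropping the cycles and the last arc of each path gives a routing whose price is the cost of the flow. So an integer minimum-cost flow solves the problem.

For WS, admit every $c\S k$ at price $w_ck$. For MM, admit only $c\S k$ for a common $k$, and try $k=1,\dots,K$.
\end{proof}

\begin{theorem}
\label{theo:sf}
Consider SF with any number of models and servers. Given the values $k_c$, one can find a routing or detect infeasibility in polynomial time. In particular, $R$-SF-MM is polynomial-time solvable.
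\end{theorem}
\begin{proof}
By flow decomposition, a routing exists exactly when there are flows $f^{rc}\ge0$ of value $q_r$ from $s_r\S1$ to $c\S k_c$, one per request, such that
\[
\sum_{(r,c)}f^{rc}_{uv}\le p_{uv}\qquad\text{for all }(u,v)\in\CA .
\]
This is an LP of polynomial size. For MM, set all $k_c$ to a common $k$, and try $k=1,\dots,K$.
\end{proof}

\begin{theorem}
\label{theo:mul}
Mul-1-WS and mul-1-MM are polynomial-time solvable.
\end{theorem}
\begin{proof}
Delete the arcs of capacity less than $q$, which no arborescence can use. A search tree from $s\S1$ in the remaining graph respects the capacities and contains every reachable node, hence every node of any feasible arborescence. If it contains no copy of some client, the instance is infeasible. Otherwise, taking the earliest copy of each client in the tree minimizes all $k_c$ at once.
\end{proof}

\subsection{NP-Hard Problem Variants}
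\label{sec:hard}

Given $\varphi$, let $\CF$ be the list $P_1,\dots,P_m,e_1,\dots,e_n$ of its pairs and clauses, and put $q=m+n$. The network $\CH$ has a server $s$, a node for each literal $\lambda$, and a node $t_S$ for each $S\in\CF$. Its arcs are
\[
(s,\lambda)\ \text{ for all }\lambda,\qquad(\lambda,t_S)\ \text{ for all }\lambda\in S\in\CF,
\]
and they all have capacity $q$. We define three instances with one snapshot, illustrated in Figure~\ref{fig:net}.

\begin{itemize}
\item \emph{UF instance.} Model 1 has size $q$, and its clients are the pair nodes $t_{P_\ell}$. Model 2 has size $1$, and its clients are the clause nodes $t_{e_h}$.
\item \emph{Multicast instance.} This is the same, except that both models have size $q$.
\item \emph{SF instance.} Add a direct arc $(s,t_S)$ of capacity $q-1$ for each $S\in\CF$. There is one model, of size $q$, and every node other than $s$ is a client.
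\end{itemize}

\begin{figure}[!t]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
 v/.style={draw,circle,minimum size=7mm,inner sep=0pt},
 l/.style={draw,rectangle,minimum size=6mm,inner sep=1pt,fill=black!8}]
\node[v] (s) at (0,0) {$s$};
\node[l] (a) at (-1.8,-1.25) {$x_1$};
\node[l] (b) at (-0.6,-1.25) {$\bar x_1$};
\node[l] (c) at (0.6,-1.25) {$x_2$};
\node[l] (d) at (1.8,-1.25) {$\bar x_3$};
\node[v] (p) at (-1.2,-2.5) {$t_{P_1}$};
\node[v] (e) at (0.9,-2.5) {$t_{e_1}$};
\foreach \x in {a,b,c,d} \draw[->] (s) -- (\x);
\foreach \x in {a,b} \draw[->] (\x) -- (p);
\foreach \x in {b,c,d} \draw[->] (\x) -- (e);
\draw[->,dashed] (s) .. controls (-3.3,0) and (-3.3,-2.5) .. node[left] {$q-1$} (p);
\draw[->,dashed] (s) .. controls (3.3,0) and (3.3,-2.5) .. node[right] {$q-1$} (e);
\end{tikzpicture}
\caption{The part of $\CH$ for the pair $P_1$ and a clause $e_1=\{\bar x_1,x_2,\bar x_3\}$. Solid arcs have capacity $q$. Dashed arcs are present only in the SF instance.}
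\label{fig:net}
\end{figure}

\begin{lemma}
\label{lem:two}
In the UF instance, and likewise in the multicast instance, all clients can be served if and only if $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Given a satisfying assignment, reach each pair node through its false literal and each clause node through one of its true literals. The paths of each model form an arborescence. An arc at a false literal carries at most one copy of model 1 and nothing else. An arc at a true literal carries only model 2, with load at most $n\le q$ for UF and at most $q$ for multicast.

Conversely, if all clients are served, the literals visited by model 2 meet every clause. They contain no pair, because model 1 fills the only arc into at least one literal of each pair. Hence $\varphi$ is satisfiable.
\end{proof}

With SF, a pair node could draw on both of its literals, so routing alone forces no choice. Instead, the choice lies in which clients to leave out.

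\begin{lemma}
\label{lem:split}
In the SF instance, all but at most $m$ clients can be served if and only if $\varphi$ is satisfiable. In that case, the unserved clients can be taken to be literals.
\end{lemma}
\begin{proof}
Given a satisfying assignment, leave out the $m$ true literals. Serve each false literal $\lambda$ over $(s,\lambda)$. Send to each $t_S$ an amount $q-1$ over its direct arc, and one unit through a true literal of $S$. A true literal then relays at most $|\CF|=q$ units, so all capacities are respected.

Conversely, let $Z$ be the set of unserved clients, with $|Z|\le m$. For each $S\in\CF$, the nodes of $S\cup\{t_S\}$ have total demand $q|S|+q$, while the arcs entering this set have total capacity $q|S|+q-1$. Therefore
\begin{equation}
\label{eq:cut}
Z\cap(S\cup\{t_S\})\neq\emptyset\qquad\text{for all }S\in\CF .
\end{equation}
The $m$ sets $P_\ell\cup\{t_{P_\ell}\}$ are disjoint, so $Z$ consists of exactly one node from each. Thus $Z$ contains no pair and no clause node. By~\eqref{eq:cut}, the literals in $Z$ meet every clause, and $\varphi$ is satisfiable.
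\end{proof}

Put $b=0$ for the UF and multicast instances, and $b=m$ for the SF instance. The two lemmas then say the same thing:
\begin{equation}
\label{eq:key}
\begin{gathered}
\varphi\text{ is satisfiable if and only if all but at most}\\
b\text{ clients can be served in one snapshot.}
\end{gathered}
\end{equation}

Two modifications preserve~\eqref{eq:key}. First, in the UF and multicast instances, model 2 can be moved to a new server $s'$ whose only arc is $(s',s)$, of capacity $q$. This arc has room for all the traffic of model 2. Second, any of the instances can be given a further model of size $q$ with one new client. The only arc at this client comes from its server, old or new, and has capacity $q$. The client can always be served, and its arc is of no use to any other client.

Hence~\eqref{eq:key} is available with a common server or separate servers, for every $R\ge2$ under UF and multicast, and for every $R\ge1$ under SF. The multicast models still have equal sizes.

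\begin{corollary}
\label{cor:down}
With UF or multicast and $R\ge2$, both WS and MM are NP-hard. With SF and $R\ge1$, WS is NP-hard.
\end{corollary}
\begin{proof}
Use two identical snapshots of the relevant instance, and unit weights. The WS value is $|\CC|$ plus the number of clients with $k_c=2$. No arc leads back in time, so the clients with $k_c=1$ are served inside the first snapshot. By~\eqref{eq:key}, a WS value of at most $|\CC|+b$ implies that $\varphi$ is satisfiable. Conversely, if $\varphi$ is satisfiable, such a value is attained: any clients left out of the first snapshot are literals, and each is served in the second over its own arc from $s$. Finally, for $b=0$, \eqref{eq:key} says that the MM value $1$ is attainable exactly when $\varphi$ is satisfiable.
\end{proof}

\section{Model Collection and Client Selection}
\label{sec:up}

Let $\CG^{\mathrm{rev}}$ be obtained from $\CG$ by reversing every arc, keeping its capacity, and renumbering snapshot $k$ as $K+1-k$. Cache arcs again point forward in time, so $\CG^{\mathrm{rev}}$ is a TVG. Applying the operation twice returns $\CG$. Put $d_c=K+1-\kappa_c$.

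\begin{lemma}
\label{lem:rev}
For either UF or SF, a set of requests can be uploaded in $\CG$ if and only if it can be downloaded in $\CG^{\mathrm{rev}}$ with $k_c=d_c$.
\end{lemma}
\begin{proof}
Reversal maps the paths from $c\S\kappa_c$ to $s_r\S K$ in $\CG$ bijectively to the paths from $s_r\S1$ to $c\S d_c$ in $\CG^{\mathrm{rev}}$. It preserves the load and the capacity of each arc.
\end{proof}

\subsection{Tractable Problem Variants}

\begin{corollary}
\label{cor:upeasy}
1-UF-NCS, 1-UF-CS, and $R$-SF-NCS for every $R$ are polynomial-time solvable.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:rev}, we may work in $\CG^{\mathrm{rev}}$. For SF, apply Theorem~\ref{theo:sf} with $k_c=d_c$. For 1-UF-NCS, apply Theorem~\ref{theo:uf}, admitting for client $c$ only $c\S d_c$, at price zero. For 1-UF-CS, also admit $s\S1$ at price $u_c$. This choice uses the empty path and means that $c$ is not selected. The total price is then the utility lost.
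\end{proof}

\begin{remark}
For 2-SF-NCS with separate servers, \cite{Zhao} joins both servers to a common sink. That construction lets a model end at the wrong server. For example, let each model have one client, whose only arc has ample capacity and leads to the server of the other model. The merged instance is feasible, but the original is not. Keeping the requests apart, as in Theorem~\ref{theo:sf}, avoids the difficulty and confirms the stated result. $\Box$
\end{remark}

\subsection{NP-Hard Problem Variants}

\begin{corollary}
\label{cor:uphard}
$R$-UF-NCS and $R$-UF-CS are NP-hard for $R\ge2$, and $R$-SF-CS is NP-hard for $R\ge1$.
\end{corollary}
\begin{proof}
Reverse the one-snapshot UF or SF instance, and set $\kappa_c=u_c=1$ for all clients. By Lemma~\ref{lem:rev} and~\eqref{eq:key}, a utility of at least $|\CC|-b$ is attainable exactly when $\varphi$ is satisfiable. For UF we have $b=0$, so this is also the NCS question.
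\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Theorems~\ref{theo:uf}--\ref{theo:mul} and Corollary~\ref{cor:upeasy} give the tractable cases. Corollaries~\ref{cor:down} and~\ref{cor:uphard} give the hard cases. Their instances are built in polynomial time, and by the modifications after~\eqref{eq:key} they cover both server arrangements, with equal sizes for multicast. It remains to check membership in NP. A certificate lists the values $k_c$ or the selected clients, together with the paths for UF or the arborescences for multicast. For SF, Theorem~\ref{theo:sf} and Lemma~\ref{lem:rev} check whether a corresponding routing exists.
\end{proof}

\begin{remark}
The hard instances have a static topology, unit weights and utilities, and polynomially bounded integer data, so the hardness is strong. Their client sets are disjoint, so it is immaterial whether CS selects clients or single requests. Unlike the disjoint-paths reduction in~\cite{Zhao}, our multicast instance has many clients per model; the theorem stated there does not restrict their number. $\Box$
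\end{remark}

\begin{remark}
As in~\cite{Zhao}, the reductions use one-way arcs. If both directions of a link must have positive capacity, give the opposite arcs a total capacity below one in each snapshot. No unsplit model fits on them, and the cuts behind~\eqref{eq:cut} remain too small, so the same proofs apply. $\Box$
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

We have given a short proof of the complete tractability classification of Zhao \emph{et al.} Time reversal reduces model collection to model distribution, where two rules remain. If models travel unsplit, their number decides the complexity: one model leads to integer flow or graph search, whereas two models competing for arcs encode a truth assignment. If models may be split, the objective decides: meeting fixed deadlines is an LP, whereas choosing which clients to postpone or omit encodes a truth assignment. The same three-layer network exhibits both kinds of hardness.

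Both proofs of the classification use unequal capacities in the two directions of a link, and topologies that are not tied to orbital geometry. It would be useful to know which variants stay hard for symmetric links and for the grid-like topologies of actual constellations.

\end{document}
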